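\documentclass[aps,pre,reprint,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Stationary covariance spectra of discrete-time linear Gaussian networks\\ from walks on a binary tree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    In a noise-driven linear recurrent network, the variances of the principal components are the eigenvalues of the stationary covariance matrix. For discrete-time dynamics with independent real Gaussian weights of variance $g/N$, at fixed $0<g<1$, Zavatone-Veth showed that this spectrum has an almost-sure limit whose moment generating series obeys $(1-z)F(z)=F(gzF(z))$. That proof combines free differential calculus with a deep strong convergence theorem. In this note, we give a short, self-contained proof. Householder reflections turn the weight matrix, as seen from one neuron, into a small perturbation of a directed binary tree. The functional equation is a first-return decomposition of walks on this tree. A chi-square bound on the perturbation yields stability, convergence of the spectral distribution and its moments, and the absence of outliers.
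\end{abstract}

\maketitle

\section{Introduction}

Let $N$ linear neurons interact through a weight matrix $\bJ$ and receive independent noise $\mathbf{z}_t\sim\mathcal{N}(0,\mathbf{I}_N)$, so that their activity evolves as
\begin{equation}
    \mathbf{x}_{t+1}=\bJ\mathbf{x}_t+\mathbf{z}_t .
\end{equation}
We draw the weights independently, with $J_{ij}\sim\mathcal{N}(0,g/N)$. When $\bJ$ is stable, meaning that its spectral radius is less than one, the activity has stationary covariance
\begin{equation}
    \bS=\sum_{k=0}^{\infty}\bJ^{k}(\bJ^{\top})^{k}.
\end{equation}
Covariance spectra of random networks provide a baseline for principal component analyses of neural activity \cite{hu2022}, and $\bS$ is also the controllability Gramian of the network \cite{preciado2016}. Since $\bJ$ is not normal, its eigenvalues do not determine those of $\bS$.

The limiting spectrum of $\bS$ was found by Zavatone-Veth \cite{zv2026}, whose proof is the only one we know of. It first replaces $\bJ$ by a free circular element, using Schultz's real version \cite{schultz2005} of the Haagerup--Thorbj{\o}rnsen strong convergence theorem \cite{haagerup2005}. It then integrates by parts in an infinite family of resolvent correlators, and uses a gauge symmetry to close the resulting equations. For continuous-time dynamics near instability, Feng \cite{feng2026} has computed the corresponding moments from a recursion for non-crossing pairings \cite{kemp2011}.

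This note gives an elementary proof of the main theorem of Ref.~\cite{zv2026}, including the convergence of norms established in its appendix. The theorem says that, for each fixed $0<g<1$, there is a deterministic, compactly supported probability measure $\mu$ with three properties.
\begin{enumerate}
    \item[(i)] Let $m_n=\int\lambda^n\,d\mu(\lambda)$ and $F(z)=\sum_{n\geq0}m_nz^n$. Near $z=0$,
    \begin{equation}\label{eqn:functional}
        (1-z)F(z)=F(gzF(z)),
    \end{equation}
    and $F$ is the only formal power series solution with $F(0)=1$.
    \item[(ii)] Almost surely, $\bJ$ is stable for all large $N$, and
    \begin{equation}
        \frac1N\tr\varphi(\bS)\to\int\varphi\,d\mu
    \end{equation}
    as $N\to\infty$ for every continuous $\varphi:\mathbb{R}\to\mathbb{R}$. In particular, the empirical spectral distribution converges to $\mu$ weakly and in moments.
    \item[(iii)] Almost surely, for every such $\varphi$,
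    \begin{equation}
        \Vert\varphi(\bS)\Vert\to\max_{\lambda\in\supp\mu}|\varphi(\lambda)| .
    \end{equation}
    In particular, there are no outliers, and the extreme eigenvalues tend to the edges of $\supp\mu$.
\end{enumerate}
Here and below, the norm of a matrix is its operator norm.

The whole proof rests on one object, a directed binary tree. In Section~\ref{sec:proof} we define $\mu$ from the tree and obtain (i) by cutting a walk into pieces. In Appendix~\ref{app:convergence} we find the tree inside $\bJ$ by a change of basis, and deduce (ii) and (iii). We use no theorem from free probability or random matrix theory; the one probabilistic estimate we import is the Chernoff bound for a chi-square variable.

Several of the ideas are borrowed. The tree is Voiculescu's Fock space model of a circular element \cite{voiculescu1992}, written in coordinates. The change of basis is a two-sided form of the tridiagonalization of Gaussian matrices \cite{trotter1984,dumitriu2002}, and is close to Lu's use of reflections to simulate products with $\bJ$ and $\bJ^\top$ \cite{lu2021}. Controlling operator norms through large deviations of the action on a single vector is the strategy of Austin's proof of strong convergence for Haar unitaries \cite{austin2025}, which has a one-matrix precursor in Ref.~\cite{gamboa2016}. Where Austin develops an entropy theory, we need only compare two exponential rates. The final truncation of the series for $\bS$ follows Ref.~\cite{zv2026}.

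\section{Derivation of the functional equation from walks on a tree}\label{sec:proof}

Let $T$ be the binary tree on $\{1,2,\ldots\}$, in which the root is $1$ and the children of $i$ are $2i$ and $2i+1$. On the space of real square-summable sequences, with standard basis $e_1,e_2,\ldots$, define isometries by $\ell e_i=e_{2i}$ and $re_i=e_{2i+1}$, and put
\begin{equation}\label{eqn:c}
    c=\sqrt{g}\,(\ell+r^{\ast}).
\end{equation}
The non-zero entries of $c$ are $c_{2i,i}=c_{i,2i+1}=\sqrt g$. Since $r^{\ast}\ell=0$, we have $c^k=g^{k/2}\sum_{j=0}^{k}\ell^{j}(r^{\ast})^{k-j}$, and so
\begin{equation}\label{eqn:q}
    \Vert c^k\Vert^2\leq q_k:=(k+1)^2g^k .
\end{equation}
As $B:=\sum_{k\geq0}q_k$ is finite, the series
\begin{equation}
    \sigma=\sum_{k=0}^{\infty}c^k(c^{\ast})^k
\end{equation}
converges in norm to a positive operator. Write $\tau(a)=\langle e_1,ae_1\rangle$, and define $\mu$ to be the spectral measure of $\sigma$ at $e_1$. It is supported in $[0,B]$, and $m_n=\tau(\sigma^n)$.

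These moments count walks. Place the root at level zero, the child $2i$ one level below $i$, and the child $2i+1$ one level above $i$. Then $c^{\ast}$ moves from a vertex to each neighbor above it, and $c$ to each neighbor below it, with weight $\sqrt g$. Define a \emph{hill} of height $k\geq0$ to be a walk of $k$ steps up followed by $k$ steps down. The entry $\sigma_{ji}$ is the sum of $g^{\text{height}}$ over all hills from $i$ to $j$.

Let $T_v$ be the subtree formed by $v$ and its descendants; it is a copy of $T$ with the levels shifted. A \emph{tour} of $T_v$ is a finite, possibly empty, sequence of consecutive hills in $T_v$ that leads from $v$ back to $v$. Give a hill of height $k$ the weight $zg^k$, and a tour the product of the weights of its hills. For every $v$, the tours of $T_v$ with $n$ hills then have total weight $m_nz^n$, and all tours of $T_v$ together have weight $F(z)$.

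There are three kinds of tour of $T$. The empty tour has weight $1$. Tours that begin with a hill of height zero have total weight $zF(z)$. Every other tour begins with the step $1\to3$, and we follow it until it first returns to the root.

Its first hill consists of that step, a hill $H_1$ from $3$ to some vertex $x_1$ at level one, and a step down. Now, if a vertex $x\neq3$ is reached from $3$ without visiting level zero, then its parent was passed on the way, and so lies at a positive level. The step down from $x_1$ therefore leads either to the child $2x_1$, or from $x_1=3$ to the root. In the first case, the walk can reach the root only by recrossing the same edge. It thus makes a tour $W_1$ of $T_{2x_1}$, and then begins a new hill, which consists of the step back up to $x_1$, a hill $H_2$ from $x_1$ to some $x_2$, and a step down. The hills $H_1,H_2$ join $3$ to $x_2$ above level zero, so the same reasoning applies to $x_2$. This continues until, after some $H_n$, the step down leads from $x_n=3$ to the root. What remains is a tour $W_n$ of $T$.

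A tour of the third kind therefore has the form
\begin{equation}\label{eqn:cut}
    ({\uparrow}H_1{\downarrow})\,W_1\,({\uparrow}H_2{\downarrow})\,W_2\cdots({\uparrow}H_n{\downarrow})\,W_n ,
\end{equation}
where $n\geq1$, $(H_1,\ldots,H_n)$ is a tour of $T_3$, $W_j$ is a tour of $T_{2x_j}$ for $j<n$, and $W_n$ is a tour of $T$. Conversely, any such pieces assemble into a tour of the third kind, from which the procedure above recovers them. For fixed $n$, the sum over each $W_j$ gives $F(z)$, each pair of arrows gives $g$, and the sum over $(H_1,\ldots,H_n)$ gives $m_nz^n$. Adding the three kinds,
\begin{equation}\label{eqn:count}
    F(z)=1+zF(z)+\sum_{n=1}^{\infty}m_n\,(gzF(z))^n ,
\end{equation}
which is \eqref{eqn:functional}. All coefficients are non-negative, so the identity holds both formally and, with absolute convergence, for $|z|<1/\Vert\sigma\Vert$.

Finally, the coefficient of $z^n$ in \eqref{eqn:count}, for $n\geq1$, expresses $(1-g^n)m_n$ in terms of $m_0,\ldots,m_{n-1}$. The solution with $m_0=1$ is thus unique, and (i) is proved.

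\section{Discussion}

We have recovered the limiting covariance spectrum of Ref.~\cite{zv2026} from a change of basis and a count of walks. The count also gives a picture of the original calculation. The gauge symmetry used there corresponds to the existence of levels on the tree, and each iteration of its recursion for correlators adds one bracket to \eqref{eqn:cut}. Our argument relies on Gaussian weights and on keeping $g<1$ fixed. We have not revisited the location of the spectral edges or the limit $g\uparrow1$, for which see Ref.~\cite{zv2026}.

The form \eqref{eqn:count} also bears on a question raised in Ref.~\cite{zv2026}: how is $\mu$ related to a free perpetuity \cite{belinschi2025}, that is, to a solution of $X\overset{d}{=}1+cXc^{\ast}$ with $X$ free from $c$? The free cumulants of $\mu$ are defined by $F(z)=1+\sum_{n\geq1}\kappa_n(zF(z))^n$, so \eqref{eqn:count} says that
\begin{equation}
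    \kappa_n=\delta_{n1}+g^nm_n .
\end{equation}
If $X$ has law $\mu$ and is free from $c$, then $cXc^{\ast}$ is compound free Poisson, with free cumulants $g^nm_n$ \cite{nica2006}, and adding $1$ contributes $\delta_{n1}$. Hence $\mu$ solves the perpetuity equation, even though $\sigma$ is a function of $c$. This parallels the known fact that a power of one Gaussian matrix has the same limiting singular value distribution as a product of independent copies \cite{alexeev2010}.

\appendix

\section{Convergence of the spectrum}\label{app:convergence}

Here we prove (ii) and (iii). If $P$ is a non-commutative polynomial in two variables with real coefficients, we abbreviate $P(A,A^{\top})$ to $P(A)$. Finite vectors and matrices are padded with zeros when compared with infinite ones. The almost-sure statements come from the Borel--Cantelli lemma, so they hold for any joint law of the matrices of different sizes.

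\subsection{A preliminary lemma: reduction to the tree}

\emph{Fix $d\geq1$, and let $M=2^{d+1}-1$ and $N\geq M^2$. There are an orthogonal matrix $\bO$ fixing $e_1$ and an $M\times M$ matrix $\bE$, both functions of $\bJ$, such that}
\begin{equation}\label{eqn:reduction}
    \bO^{\top}P(\bJ)e_1=P(c+\bE)e_1
\end{equation}
\emph{for every $P$ of degree at most $d$, and}
\begin{equation}\label{eqn:error}
    \Prob(\Vert\bE\Vert>\epsilon)\leq C_d\,e^{-N\epsilon^2/4}
\end{equation}
\emph{for every $\epsilon>0$, where $C_d$ depends only on $d$.}

What matters is that $d$ enters the prefactor but not the exponent.

To prove the lemma, define the $t$-th \emph{tail} of an $N\times N$ matrix $A$, for $2\leq t\leq M$, to be the vector
\begin{equation}
    (A_{ji})_{j\geq t}\ \text{ if } t=2i,
    \qquad
    (A_{ij})_{j\geq t}\ \text{ if } t=2i+1 .
\end{equation}
The tails occupy disjoint sets of positions, and they begin exactly where the upper left $M\times M$ corner of $c$ has its non-zero entries. Starting from $\bJ$, for $t=2,\ldots,M$ in turn, conjugate the current matrix by the Householder reflection of coordinates $t,\ldots,N$ that sends its $t$-th tail $y$ to $(\Vert y\Vert,0,\ldots,0)$.

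Conjugation by a fixed orthogonal map of these coordinates acts separately on each tail $s\leq t$, and leaves the already reduced tails $s<t$ unchanged. As it preserves the Frobenius norm, it acts orthogonally on the entries outside these tails. Our reflection depends only on tail $t$. By induction and the rotational invariance of the Gaussian law, after step $t$ those outside entries are therefore still i.i.d.\ $\mathcal{N}(0,g/N)$, independently of tails $2,\ldots,t$. The final matrix $\bY=\bO^{\top}\bJ\bO$ thus has independent entries. The first entry of tail $t$ is distributed as $\sqrt{g/N}\,\chi_{N-t+1}$, the rest of each tail is zero, and all other entries are $\mathcal{N}(0,g/N)$.

Let $\bE$ be the upper left $M\times M$ corner of $\bY-c$. For $i<2^d$, the $i$-th row and column of both $\bY$ and $c$ vanish beyond position $2i+1\leq M$, so these rows and columns are the same in $\bY$ as in $c+\bE$. By induction on $k\leq d$, a monomial of degree $k$ sends $e_1$ to the same vector, supported on $\{i<2^{k+1}\}$, whether it is evaluated at $\bY$ or at $c+\bE$. Since $\bO e_1=e_1$, this gives \eqref{eqn:reduction}.

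For \eqref{eqn:error}, we use the bound $\Prob(|\chi_n-\sqrt n|>s)\leq2e^{-s^2/2}$ for $s\geq0$.\footnote{Chernoff's exponent for a deviation of $\chi_n$ to $x\sqrt n$, on either side, is $\frac n2(x^2-1-2\log x)\geq\frac n2(x-1)^2$.} Since $g<1$ and $0\leq\sqrt N-\sqrt{N-t+1}\leq1$, every entry of $\bE$ satisfies $\Prob(\sqrt N|E_{ij}|>s+1)\leq2e^{-s^2/2}$. The mean of $\exp(NE_{ij}^2/4)$ is therefore at most an absolute constant $C$. The entries are independent and $\Vert\bE\Vert^2\leq\sum_{i,j}E_{ij}^2$, so Markov's inequality gives \eqref{eqn:error} with $C_d=C^{M^2}$.

\subsection{Traces and norms of polynomials}

We next show that for every $P$, almost surely,
\begin{align}
    \frac1N\tr P(\bJ)&\to\tau(P(c)), \label{eqn:trace}\\
    \limsup_{N\to\infty}\Vert P(\bJ)\Vert&\leq\Vert P(c)\Vert . \label{eqn:norm}
\end{align}
This is the step for which Ref.~\cite{zv2026} cites Schultz's theorem. Let $P$ have degree at most $d$. Given $\eta>0$, choose $\epsilon>0$ such that $\Vert P(c+\bE)-P(c)\Vert\leq\eta$ for every operator $\bE$ with $\Vert\bE\Vert\leq\epsilon$.

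By the lemma, the first diagonal entry of $P(\bJ)$ lies within $\eta$ of $\tau(P(c))$, except with probability at most $C_de^{-N\epsilon^2/4}$. All $N$ diagonal entries have the same law, so a union bound and Borel--Cantelli give \eqref{eqn:trace}.

For \eqref{eqn:norm}, we may assume that $P$ is symmetric, by treating $P^{\top}P$ in its place. Put $\alpha=\Vert P(c)\Vert+\eta$, and let $v$ be a uniformly random unit vector, independent of $\bJ$. By rotational invariance, $\Vert P(\bJ)^kv\Vert$ has the same law as $\Vert P(\bJ)^ke_1\Vert$. Apply the lemma to $P^k$. Since $\Vert P(c+\bE)^k\Vert\leq\alpha^k$ when $\Vert\bE\Vert\leq\epsilon$, for each fixed $k$ and all large $N$ we get
\begin{equation}\label{eqn:upper}
    \Prob\big(\Vert P(\bJ)^kv\Vert>\alpha^k\big)\leq C_{kd}\,e^{-N\epsilon^2/4}.
\end{equation}

On the other hand, let $u$ be a unit eigenvector of $P(\bJ)$ for an eigenvalue of largest modulus, so that
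\begin{equation}
    \Vert P(\bJ)^kv\Vert\geq|\langle u,v\rangle|\,\Vert P(\bJ)\Vert^k .
\end{equation}
Given $\bJ$, the overlap $|\langle u,v\rangle|$ has density $(1-x^2)^{(N-3)/2}/Z$ on $[0,1]$, where $Z\leq1$. Define $\delta\in(0,1/2)$ by $1-4\delta^2=e^{-\epsilon^2/4}$. Integrating over $[\delta,2\delta]$,
\begin{equation}\label{eqn:lower}
    \Prob\big(|\langle u,v\rangle|\geq\delta\,\big|\,\bJ\big)\geq\delta\,e^{-N\epsilon^2/8}.
\end{equation}
Neither $\epsilon$ nor $\delta$ depends on $k$, so we may now fix $k$ with $\delta(\alpha+\eta)^k>\alpha^k$. The event in \eqref{eqn:upper} then occurs whenever $\Vert P(\bJ)\Vert>\alpha+\eta$ and $|\langle u,v\rangle|\geq\delta$. Dividing \eqref{eqn:upper} by \eqref{eqn:lower},
\begin{equation}
    \Prob\big(\Vert P(\bJ)\Vert>\Vert P(c)\Vert+2\eta\big)\leq\frac{C_{kd}}{\delta}\,e^{-N\epsilon^2/8}.
\end{equation}
This is summable in $N$ and $\eta$ was arbitrary, so \eqref{eqn:norm} follows.

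\subsection{From polynomials to the covariance}

Work on the almost-sure event that \eqref{eqn:trace} and \eqref{eqn:norm} hold for all $P$ with rational coefficients. Let $\bS_L=\sum_{k<L}\bJ^k(\bJ^{\top})^k$ and $\sigma_L=\sum_{k<L}c^k(c^{\ast})^k$. By \eqref{eqn:q} and \eqref{eqn:norm}, we have $\limsup_N\Vert\bS_L\Vert\leq B$ and $\limsup_N\Vert\bJ^L\Vert^2\leq q_L$; the latter recovers a bound of Bai and Yin \cite{bai1986}. Take any $L$ with $q_L\leq1/2$. Then $\Vert\bJ^L\Vert<1$ for all large $N$, so $\bJ$ is stable, and the identity $\bS=\bS_L+\bJ^L\bS(\bJ^{\top})^L$ gives
\begin{equation}
\begin{split}
    \limsup_{N\to\infty}\Vert\bS\Vert&\leq2B,\\
    \limsup_{N\to\infty}\Vert\bS-\bS_L\Vert&\leq2Bq_L .
\end{split}
\end{equation}

Let $\varphi$ be a polynomial with rational coefficients. Apply \eqref{eqn:trace} and \eqref{eqn:norm} to $\varphi(\bS_L)$, and then let $L\to\infty$. Since $q_L\to0$, $\sigma_L\to\sigma$, and $\varphi$ is Lipschitz on norm-bounded sets of operators, we obtain
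\begin{equation}
\begin{split}
    \frac1N\tr\varphi(\bS)&\to\tau(\varphi(\sigma))=\int\varphi\,d\mu,\\
    \limsup_{N\to\infty}\Vert\varphi(\bS)\Vert&\leq\Vert\varphi(\sigma)\Vert .
\end{split}
\end{equation}
Uniform approximation on $[0,2B+1]$ extends both statements to every continuous $\varphi$. This proves (ii).

Weak convergence gives $\liminf_N\Vert\varphi(\bS)\Vert\geq\max_{\supp\mu}|\varphi|$, so for (iii) it remains to check that the spectrum of $\sigma$ lies in $\supp\mu$. Let $\psi(\lambda)$ be the distance from $\lambda$ to $\supp\mu$, and let $a=\psi(\sigma)$; we must show that $a=0$. First, $\Vert ae_1\Vert^2=\int\psi^2\,d\mu=0$. By \eqref{eqn:trace}, $\tau$ is cyclic on polynomials in $c$ and $c^{\ast}$, and hence on their norm limits. For any such polynomial $b$, therefore,
\begin{equation}
    \Vert abe_1\Vert^2=\tau(b^{\ast}a^2b)=\tau(bb^{\ast}a^2)=0 .
\end{equation}
Up to multiples of earlier basis vectors, $ce_i$ equals $\sqrt g\,e_{2i}$ and $c^{\ast}e_i$ equals $\sqrt g\,e_{2i+1}$. By induction, every $e_i$ has the form $be_1$. Thus $a=0$, which proves (iii).

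\end{document}
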